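# LIMIT SETS OF GAUSSIAN VARIATIONAL APPROXIMATION FOR A POISSON MIXED MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gaussian variational estimators in the simple Poisson mixed model are known to be consistent when the number of groups, $m$, and the group size, $n$, both grow suitably. We determine what can happen to the variance estimator when $n$ is fixed, the model is correct and the covariate takes finitely many values. With probability one, the ratio of the estimated to the true variance has a finite, non-random set of limit points. For every $n$, every non-empty finite subset of $(0,\infty)$ arises in this way. Thus the estimator need not converge, and it can be too large or too small by any factor. The examples use a large true variance and a covariate distribution that depends on $n$. For a fixed model, the estimator does converge once $n$ is large enough.

**Key words and phrases:** Asymptotic theory, generalized linear mixed models, inconsistency, multimodality, profile likelihood, variational approximation.

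## 1. Introduction

Variational methods replace an intractable log-likelihood by a lower bound that is cheap to maximize. In generalized linear mixed models a popular choice is *Gaussian variational approximation*, which fits a normal density to the conditional distribution of each random effect (Ormerod and Wand (2012)). Longitudinal studies often have many groups and few measurements per group, so it matters what the method estimates when only the number of groups is large.

The main test case has been the Poisson model with one covariate and a random intercept. Hall, Ormerod and Wand (2011), referred to below as HOW, proved consistency at rate $m^{-1/2}+n^{-1}$ when $m$ and $n$ diverge with $m$ at most polynomial in $n$. Hall, Pham, Wand and Wang (2011) sharpened this to asymptotic normality, and Wang and Blei (2019) gave a Bayesian counterpart.

For fixed $n$, HOW (Section 3.4) showed that the normalized criterion has a deterministic limit. They identified the limit of the estimator with the maximizer of that function, and noted that it can differ from the truth. Westling and McCormick (2019) developed this view into a general theory of inference around the variational limit, and gave an inconsistent example in another model. These accounts concern an estimator that settles at one, possibly biased, value. Known uniqueness results, such as Theorem 2 of HOW and those of Arridge, Ito, Jin and Zhang (2018), cover the variational parameters with the model parameters held fixed.

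We show that the estimator need not settle at all. Given any $n$ and any finite set of positive numbers, we construct a correctly specified model in which those numbers are exactly the limit points of the ratio of the estimated to the true variance. The model satisfies the distributional conditions of HOW and has a finitely supported covariate. For such covariates we also show that the limit set is always finite, so the list of possibilities is complete. The construction rests on a stronger fact: when the true variance is large, the choice of covariate distribution can give the limiting profile criterion almost any shape.

It has been known since Berk (1966) that ties in a limiting criterion can prevent convergence when a model is wrong. Here the model is right, maximum likelihood is consistent, and the ties are created by the approximation. We know of no earlier example of this for Gaussian variational approximation.

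Section 2 sets out the model and Section 3 states the results. Section 4 contains the proofs, and Section 5 discusses their scope.

## 2. Simple Poisson Mixed Model

We observe $(X_{ij},Y_{ij})$ for $1\le i\le m$ and $1\le j\le n$. The $X_{ij}$ are distributed as $X$, the unobserved $U_i$ are $N(0,S)$ with $S>0$, and all these variables are independent. Given them, the $Y_{ij}$ are independent and Poisson with means $\exp(\beta_0^0+\beta_1^0X_{ij}+U_i)$.

We call the law of $X$ a *finite design* if its support is finite and has at least two points. Conditions (A1)–(A9) of HOW then hold, because $\phi(t)=E(e^{tX})$ is finite and $(\log\phi)''>0$ everywhere.

Write $\theta=(\beta_0,\beta_1,s)$, where $s=\sigma^2$, and $\theta^0=(\beta_0^0,\beta_1^0,S)$. For one group with data $(x_j,y_j)$, put $\eta_j=\beta_0+\beta_1x_j$ and

$$
\Psi_\theta=\min_{\mu\in\mathbb R,\ \lambda>0}\Big[\sum_{j=1}^n\big\{e^{\eta_j+\mu+\lambda/2}-y_j(\eta_j+\mu)+\log y_j!\big\}+\frac{\mu^2+\lambda}{2s}+\frac12\log\frac s\lambda-\frac12\Big].\tag{2.1}
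$$

This is minus the optimized variational lower bound for the group, so it is at least minus the group's log-likelihood. Each term in braces is non-negative, being the mean of minus the logarithm of a Poisson probability. The remaining terms form a Kullback–Leibler divergence.

Let $K_m(\theta)$ be the average of $\Psi_\theta$ over the $m$ groups. As in condition (A11) of HOW, the estimator $\widehat\theta=(\widehat\beta_0,\widehat\beta_1,\widehat\sigma^2)$ is a measurable minimizer of $K_m$ over

$$
\Theta=[-C_1,C_1]^2\times[C_1^{-1},C_1],
$$

where $C_1$ is large enough for $\theta^0$ to be an interior point. The limiting criterion and its profile are

$$
K(\theta)=E(\Psi_\theta),\qquad \Pi(r)=\min_{\beta\in\mathbb R^2}K(\beta,rS).
$$

Let $\Theta^*$ be the set of minimizers of $K$ over $\Theta$.

For a finite design, the first two conditional moments of $Y_{ij}$ identify $\theta$. The exact maximum likelihood estimator over $\Theta$ is therefore strongly consistent as $m\to\infty$, by Wald's argument.

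## 3. Theoretical Results

All limits of estimators are taken as $m\to\infty$ with $n$ fixed. The $C^2$ norm of a function is the largest of the supremum norms of the function and of its derivatives of orders one and two.

### 3.1. The limit set is finite

**Theorem 1.** *For every $n\ge1$ and every finite design:* (i) *$\Theta^*$ is finite and non-empty, and its points have distinct variance components;* (ii) *$\widehat\theta$ converges in distribution to a law on $\Theta^*$ that gives every point positive mass; and* (iii) *with probability one, the set of limit points of $\widehat\theta$ is exactly $\Theta^*$.*

So the estimator converges if and only if $\Theta^*$ is a single point.

### 3.2. The profile criterion can have any shape

**Theorem 2.** *Let $I\subset(0,\infty)$ be a compact interval, $f\in C^2(I)$ and $\epsilon>0$. There is $S_0$ with the following property. For all $S\ge S_0$, all $\beta^0$ with $\beta_1^0\ne0$ and all $n\ge1$, there are a finite design and constants $A>0$ and $B$ such that*

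$$
\|A\Pi+B-f\|_{C^2(I)}\le\epsilon.
$$

The cause is a feature of zero counts. Suppose a log-mean is $N(-\rho s/2,s)$, with $0<\rho<1$ and $s$ large. A zero count is then almost certain, and its log-likelihood is almost zero. But (2.1) contains the *mean* of the intensity, which is huge unless $\lambda$ shrinks from $s$ to about $\rho s$. The cost of that shrinkage tends to

$$
\gamma(\rho)=\sup_{v\ge0}\tfrac12\{\log(1+v)-v\rho\}=
\begin{cases}\infty,&\rho\le0,\\ \tfrac12(\rho-1-\log\rho),&0<\rho<1,\\ 0,&\rho\ge1.\end{cases}\tag{3.1}
$$

Observations with almost no information therefore add a penalty to the criterion, at a location set by their covariate value. We show that mixtures of these penalties are rich enough to produce any $f$.

### 3.3. Every finite limit set occurs

Our main result is the following.

**Theorem 3.** *Let $0<r_1<\dots<r_J$, with $J\ge1$. There is $S_0$ such that, for all $S\ge S_0$ and all $\beta^0$ with $\beta_1^0\neq0$, there is $C_0$ with the following property. For every $n\ge1$ there is a finite design for which:*

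(i) *$K$ has exactly $J$ global minimizers on $\mathbb R^2\times(0,\infty)$, their variance components are $r_1S,\dots,r_JS$, and the Hessian of $K$ is positive definite at each;*

(ii) *for every $C_1\ge C_0$, the set of limit points of $\widehat\sigma^2/S$ is $\{r_1,\dots,r_J\}$ with probability one.*

**Corollary.** *Fix $n$. A set is the almost sure set of limit points of $\widehat\sigma^2/S$, for some $\theta^0$, finite design and $C_1$, if and only if it is a non-empty finite subset of $(0,\infty)$.*

Taking $J=1$ shows that the variance can be overestimated, as well as underestimated, by any factor. Since $\theta^0$ and $C_0$ do not depend on $n$, no bound on the limiting error that tends to zero with $n$ can hold uniformly over designs at these parameter values.

When $J=2$, the proof of Theorem 1 shows that both masses equal $1/2$. There is thus a correctly specified model in which $\widehat\sigma^2$ is asymptotically a fair coin toss between $S/100$ and $100S$. In that model, no shrinking interval around $\widehat\sigma^2$ covers any fixed value with limiting probability above $1/2$. This includes intervals based on sandwich standard errors.

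### 3.4. The design must depend on the group size

**Theorem 4.** *Fix $\theta^0$, $C_1$ and a finite design. For all sufficiently large $n$, $\Theta^*$ is a single point, so that $\widehat\theta$ converges almost surely.*

## 4. Proofs

Section 4.1 studies the loss of a single count, and Section 4.2 proves Theorem 1. Section 4.3 contains the construction. It first shapes an explicit idealized criterion, then realizes that criterion with $n=1$, and finally transfers it to arbitrary $n$. Theorems 2 and 3 follow in Section 4.4, and Theorem 4 in Section 4.5. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

### 4.1. Preliminaries

Let $\psi(y,a,s)$ denote (2.1) for $n=1$ and $\eta_1=a$. For general $n$, put $y_\bullet=\sum_j y_j$ and $a=\log\sum_je^{\eta_j}$. Then

$$
\Psi_\theta=\psi(y_\bullet,a,s)+\sum_jy_j(a-\eta_j)-\log\frac{y_\bullet!}{\prod_jy_j!}.\tag{4.1}
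$$

The last two terms together are minus the logarithm of a multinomial probability. They do not depend on $\theta$ when $x_1=\dots=x_n$.

The next formula is a case of the duality used by Khan, Aravkin, Friedlander and Seeger (2013).

**Lemma 1.** *We have $\psi(y,a,s)=\max_{w>0}\Lambda(w)$, where*

$$
\Lambda(w)=\log y!+w-w\log w+(w-y)a-\tfrac s2(w-y)^2+\tfrac12\log(1+sw).\tag{4.2}
$$

*The maximizer $w$, and $u=y-w$, are determined by*

$$
\log w=a+su+\frac{s}{2(1+sw)}.\tag{4.3}
$$

*The function $\psi$ is real-analytic in $(a,s)$. With $h=w^{-1}+s+\frac12s^2(1+sw)^{-2}$ and $g=u+\frac12(1+sw)^{-2}$,*

$$
\psi_a=-u,\quad \psi_s=-\frac{u^2}2+\frac{w}{2(1+sw)},\quad
\psi_{aa}=\frac1h,\quad\psi_{as}=\frac gh,\quad\psi_{ss}=\frac{g^2}h-\frac{w^2}{2(1+sw)^2}.\tag{4.4}
$$

**Proof.** Insert $e^z\ge wz+w-w\log w$ in (2.1). The resulting expression is minimized at $\mu=su$ and $\lambda=s/(1+sw)$, with value $\Lambda(w)$. Since $\Lambda''=-h<0$ and $\Lambda'$ decreases from $\infty$ to $-\infty$, there is a unique stationary point, given by (4.3). At that point the inserted inequality is an equality. The implicit function theorem gives analyticity. Finally, (4.4) follows from $\Lambda_{wa}=1$ and $\Lambda_{ws}=g$. ∎

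Put $\ell=\ell(y)=\log\max(y,1)$ and $\varphi(z,a,s)=\frac12\log s+(z-a)^2/(2s)$. In the next lemma, "derivatives" are those in $(a,s)$ of orders one and two, and $\partial^i$ denotes any derivative of order $i\in\{1,2\}$.

**Lemma 2.**

(i) *We have $\psi\le2+\ell+\frac12\log s+\{(\ell-a)^2+1\}/s$. Also, $\psi$ and its derivatives are bounded in absolute value by $C(1+\ell+|a|)^2(s+s^{-1})^3$.*

(ii) *Let $y\to\infty$ with $|a|$, $s$ and $s^{-1}$ bounded by a fixed power of $\log y$. Then the derivatives of $\psi(y,a,s)-\varphi(\log y,a,s)$ are $O(y^{-1/2})$.*

(iii) *If $a+s/2\le0$, then $\psi(0,a,s)$ and its derivatives are bounded in absolute value by $e^{a+s/2}$. If $s\to\infty$, $a=O(s)$ and $a\le-2s$, then $\psi(1,a,s)+a+s/2$ and its derivatives are exponentially small in $s$.*

(iv) *Let $s\to\infty$ and $-2a/s\to\rho\in\mathbb R$. Then $\liminf\psi(0,a,s)\ge\gamma(\rho)$. If $\rho>0$, then $\psi(0,a,s)\to\gamma(\rho)$ and $s^i\partial^i\psi(0,a,s)$ is bounded. If also $\rho\ne1$, then $s^i\partial^i\{\psi(0,a,s)-\gamma(-2a/s)\}\to0$.*

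**Proof.** (i) In (2.1) take $\lambda=e^{-\ell}$ and $\mu=\ell-a-\lambda/2$, and use $y!\le e\,y^{y+1/2}e^{-y}$ for $y\geq1$. This gives the first bound. By (4.3), $u>0$ implies $su<\ell-a$, while $u<-1$ implies $su>-a-s/2$. Hence $|u|\le1+(\ell+|a|)/s$. Now use (4.4) and $h\ge s$.

(ii) By the bound just proved, $|u|$ is at most a power of $\log y$. So, up to errors $O\{y^{-1}(\log y)^C\}$, we have $u=g=(\log y-a)/s$, $h=s$ and $w/(1+sw)=1/s$. Substitute these in (4.4).

(iii) For $y=0$, the choice $\mu=0$, $\lambda=s$ gives $\psi\le e^{a+s/2}$. Equation (4.3) gives $w\le e^{a+s/2}\le1$, so $|g|\le1$. Use (4.4) and $1/h\le w$. For $y=1$, (4.3) gives $w\le e^{a+3s/2}\le e^{-s/2}$, and the claim follows from (4.2) and (4.4).

(iv) For fixed $v>0$ we have $\Lambda(v/s)\to\frac12\{\log(1+v)-v\rho\}$, which gives the first claim. Now let $\rho>0$ and put $v=sw$, with $w$ the maximizer. Equation (4.3) becomes

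$$
\frac1{1+v}+\frac{2a}s-\frac2s(v+\log v-\log s)=0.
$$

The left side decreases in $v$ and converges pointwise to $(1+v)^{-1}-\rho$. Hence $v\to(\rho^{-1}-1)_+$, and $\psi\to\gamma(\rho)$ by (4.2). Boundedness follows from (4.4), because $h/s^2\ge\frac12(1+v)^{-2}$.

If $\rho>1$, the last claim follows from (iii). If $\rho<1$, both $h/s^2$ and $g$ tend to $\rho^2/2$. Therefore

$$
(s\psi_a,\ s\psi_s,\ s^2\psi_{aa},\ s^2\psi_{as},\ s^2\psi_{ss})\to\Big(\frac1\rho-1,\ \frac{1-\rho}2,\ \frac2{\rho^2},\ 1,\ \rho-\frac12\Big).
$$

Direct differentiation gives the same limits for $\gamma(-2a/s)$. ∎

By (4.1) and Lemma 2(i), on any compact set of parameter values,

$$
\|\Psi\|_{C^2}\le C(1+y_\bullet)(1+\max_j|x_j|)^4.\tag{4.5}
$$

For a finite design $Y_\bullet$ has all moments, so $K$ may be differentiated twice under the expectation.

**Lemma 3.** *For a finite design, $K$ is real-analytic and its Hessian in $\beta$ is positive definite. For fixed $s$, $K\to\infty$ as $|\beta|\to\infty$. Also, $\inf_\beta K(\beta,s)\to\infty$ as $s\to\infty$.*

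**Proof.** Write (4.3) as

$$
u=s^{-1}\{\log(y-u)-a\}-\tfrac12\{1+s(y-u)\}^{-1}.
$$

Let $(a,s)$ range over a small complex neighbourhood of a point of $\mathbb R\times(0,\infty)$. For all large $y$, the right side is a contraction of the complex disc $|u|\le y^{1/2}$. So $\psi(y,\cdot,\cdot)$ extends holomorphically to that neighbourhood, and it is $O(y^2)$ there by (4.2). The finitely many other values of $y$ are covered by Lemma 1. The series defining $K$ thus converges uniformly on a complex neighbourhood of each point, and $K$ is analytic.

The bracket in (2.1) is jointly convex in $(\beta,\mu,\lambda)$, so $\Psi_\theta$ is convex in $\beta$. For each support point $x$, there is positive probability that $x_1=\dots=x_n=x$ and $y_\bullet=1$. In that case $\Psi_\theta=\psi(1,a,s)+\log n$, with $a=\log n+\beta_0+\beta_1x$. Since $\psi_{aa}>0$ and there are two distinct support points, the Hessian is positive definite. Taking $w=\frac12,\frac32,1$ in (4.2) gives

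$$
\psi(1,a,s)\ge\max\{|a|/2-s/8,\ \tfrac12\log(1+s)\},
$$

which proves the remaining claims. ∎

**Lemma 4.** *Let $z(r)$ be continuous on a compact interval $I$. Let $G(z,r)$ be $C^2$ near the curve $\{(z(r),r):r\in I\}$, with $G_z=0$ and $G_{zz}$ positive definite on it. Suppose the functions $G_\nu$ are convex in $z$, possibly taking the value $+\infty$, and converge to $G$ in $C^2$ near the curve. Then their minimizers in $z$ converge uniformly to $z(r)$, and $\min_zG_\nu(z,r)\to G(z(r),r)$ in $C^2(I)$.*

**Proof.** On a small sphere about $z(r)$, $G$ exceeds its central value by a margin that is uniform in $r$. The same is eventually true of $G_\nu$. By convexity its minimizer lies inside the sphere, where it is unique and non-degenerate. The first two derivatives of the profile are $(G_\nu)_r$ and $(G_\nu)_{rr}-(G_\nu)_{rz}(G_\nu)_{zz}^{-1}(G_\nu)_{zr}$, evaluated at the minimizer. These converge uniformly. ∎

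### 4.2. Proof of Theorem 1

By compactness, $K$ attains a minimum $K^*$ on $\Theta$. Consider one of the nine faces of the square $[-C_1,C_1]^2$, counting the square itself and its vertices. By Lemma 3 and the implicit function theorem, the minimum of $K(\cdot,s)$ over the affine hull of this face is analytic in $s\in(0,\infty)$. It tends to infinity with $s$, so it equals $K^*$ at only finitely many $s\in[C_1^{-1},C_1]$.

If $(\beta,s)\in\Theta^*$, then $\beta$ is in the relative interior of some face. By convexity it minimizes $K(\cdot,s)$ over the affine hull of that face. Thus only finitely many $s$ occur, and strict convexity allows only one $\beta$ for each. This proves (i).

Write $\Theta^*=\{\theta_1,\dots,\theta_J\}$. By (4.5), $\Psi_\theta$ is Lipschitz on $\Theta$ with a square-integrable Lipschitz constant. Such a class is Glivenko–Cantelli and Donsker (van der Vaart (1998), Example 19.7). Hence $K_m\to K$ uniformly with probability one, and $Z_m=m^{1/2}(K_m-K)$ is asymptotically equicontinuous. In particular, all limit points of $\widehat\theta$ lie in $\Theta^*$, which settles the case $J=1$.

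For $J\ge2$, choose disjoint closed neighbourhoods $O_j$ of the $\theta_j$ in $\Theta$. Let $\tilde\theta_j$ minimize $K_m$ on $O_j$. Then $\tilde\theta_j\to\theta_j$ almost surely, and

$$
Z_m(\tilde\theta_j)\le m^{1/2}\{K_m(\tilde\theta_j)-K^*\}\le Z_m(\theta_j).
$$

The middle term is therefore $Z_m(\theta_j)+o_p(1)$. The vector $D=(\Psi_{\theta_j}-\Psi_{\theta_1})_{2\le j\le J}$ has mean zero. It follows that

$$
m^{1/2}\big(K_m(\tilde\theta_j)-K_m(\tilde\theta_1)\big)_{2\le j\le J}\tag{4.6}
$$

converges in distribution to a centred normal vector. The support of this vector is the linear span $\mathcal V$ of the possible values of $D$.

We claim that $\mathcal V$ contains a vector with all entries positive. Fix a support point $x$, and let $(a_j,s_j)$ be the value of $(\log n+\beta_0+\beta_1x,s)$ at $\theta_j$. Define the vector of polynomials

$$
Q(z)=\big(\varphi(z,a_j,s_j)-\varphi(z,a_1,s_1)\big)_{2\le j\le J}.
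$$

A group with all covariates equal to $x$ and total count $y$ has $D=Q(\log y)+O(y^{-1/2})$, by Lemma 2(ii). So the projection of $Q$ on $\mathcal V^\perp$ is a polynomial that tends to zero along an unbounded sequence, and it must vanish. Thus $Q(z)\in\mathcal V$ for all real $z$.

Average $Q(z)$ over $z\sim N(a_1,s_1)$. The result lies in $\mathcal V$, and its entries are the Kullback–Leibler divergences between $N(a_1,s_1)$ and the $N(a_j,s_j)$. They are positive because $s_j\ne s_1$. This proves the claim.

Let $E_m$ be the event that all entries of (4.6) are positive. By the claim, the limiting normal law gives positive mass to the open positive orthant and none to its boundary. So $P(E_m)$ has a positive limit, which is $1/2$ when $J=2$. The same argument applies to every $\theta_j$, proving (ii).

The event that $E_m$ occurs infinitely often has positive probability, and it is invariant under finite permutations of the groups. By the Hewitt–Savage zero–one law it has probability one. Hence $\theta_1$, and likewise each $\theta_j$, is almost surely a limit point. ∎

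### 4.3. Construction of the designs

We may take $\beta^0=(0,1)$. Indeed, a design $X$ for that case becomes one for general $\beta^0$ on replacing $X$ by $(X-\beta_0^0)/\beta_1^0$. This transforms $\beta$ linearly and leaves $\Pi$ unchanged.

**Proposition 1.** *Let $R>1$, let $I\subset(0,R)$ be a compact interval, and let $\epsilon>0$. Let $\mathcal F$ be a compact set of polynomials of bounded degree that vanish at zero, and put $f_{\rm out}=\inf_{[0,R]\setminus I}f$. There is $S_0$ such that, for all $S\ge S_0$ and $n\ge1$, each $f\in\mathcal F$ can be assigned a finite design and constants $A_f>0$, $B_f$ for which $\Pi_f=A_f\Pi+B_f$ satisfies:*

(a) *$\|\Pi_f-f\|_{C^2(I)}\le\epsilon$;*

(b) *$\Pi_f(r)\ge f_{\rm out}-\epsilon$ for all $r\in(0,\infty)\setminus I$;*

(c) *the map $f\mapsto\Pi_f$ is continuous into $C^2(I)$;*

(d) *for $r\in I$, the minimizing values of $\beta$ lie in a bounded set that does not depend on $f$ or $n$.*

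The proof takes three successive limits. In each, $f$ may vary along a convergent sequence in $\mathcal F$ without affecting the argument. By compactness, the conclusions are then uniform over $\mathcal F$.

#### 4.3.1. An idealized criterion

Put $\tau=1-1/R$ and $\Gamma(t)=\int_t^\infty\gamma(\rho)\,d\rho$. Define

$$
q_2=\frac{(1-\tau)\gamma(\tau)-\Gamma(\tau)}{\tau(2-\tau)},\qquad
q_1=\frac{\Gamma(\tau)+q_2\tau^2}{1-\tau},\qquad
\Phi(t)=\Gamma(t)+q_1(t-1)+q_2t^2.
$$

Since $\gamma$ is strictly decreasing on $(0,1]$, both $q_1$ and $q_2$ are positive. They are chosen so that $\Phi(\tau)=\Phi'(\tau)=0$. As $\Gamma$ is convex, $\Phi(t)\ge q_2(t-\tau)^2$ for $t\ge0$.

For $f(r)=\sum_{i\ge1}f_ir^i$, define the polynomial

$$
\omega(c)=\sum_{i\ge1}\frac{f_i\,c^{i-1}}{\int_0^{1/R}v^{i-1}\gamma(\tau+v)\,dv},
$$

and put $F(d,r)=\int_0^1\omega(c)\,\gamma\{(c+d)/r\}\,dc$. The substitution $c=rv$ gives

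$$
F(\tau r,r)=f(r),\qquad0<r\le R.\tag{4.7}
$$

Let $M$ bound $|\omega|$ on $[0,1]$ for all $f\in\mathcal F$, and let $L\ge M+1$. On $\mathcal D=\{(d,b,r):d\ge0,\ 0<r\le1+d\}$ define

$$
\begin{aligned}
G(d,b,r)&=\int_0^1\{L+\omega(c)\}\,\gamma\Big(\frac{c+d}r\Big)dc+Lq_1(d-r)+Lq_2\frac{d^2}r+\frac{b^2}r\\
&=Lr\,\Phi(d/r)+F(d,r)+b^2/r.
\end{aligned}\tag{4.8}
$$

The second form uses $(1+d)/r\ge1$. Set $G(0,0,0)=0$, and $G=\infty$ elsewhere outside $\mathcal D$. By the first form, $G$ is strongly convex in $(d,b)$ for each $r>0$. It is smooth on

$$
\Omega=\{(d,b,r):0<d<r<\min(1+d,R)\},
$$

since there $F=r\int_{d/r}^1\gamma(\rho)\,\omega(r\rho-d)\,d\rho$.

Substitute $d=\tau r+L^{-1/2}z$ and let $L\to\infty$. By (4.7) and the smoothness of $\Phi$ near $\tau$,

$$
G\to f(r)+\{\tfrac12\Phi''(\tau)z^2+b^2\}/r
$$

in $C^2$ near $\{z=b=0,\ r\in I\}$. By Lemma 4, $\min_{d,b}G\to f$ in $C^2(I)$.

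To control the other values of $r$, note that $|F|\le Mr\Gamma(0)\le Mr$. Hence, on $\mathcal D$,

$$
G\ge r\{Lq_2(d/r-\tau)^2-M\}.
$$

Take points of $\mathcal D$ along which $L\to\infty$, $r\to r^*$ and $d/r\to t^*$, with limits in $[0,\infty]$. There are three cases.

- If $r^*=0$, then $\liminf G\ge0=f(0)$.
- If $r^*>0$ and $t^*\ne\tau$, then $G\to\infty$.
- If $r^*>0$ and $t^*=\tau$, then the constraint $d/r\ge1-1/r$ forces $r^*\le R$, and (4.7) gives $\liminf G\ge f(r^*)$.

We can therefore fix $L$ so that, for all $f\in\mathcal F$, the minimizing curve over $I$ lies in $\Omega$ and

$$
\Big\|\min_{d,b}G-f\Big\|_{C^2(I)}\le\frac\epsilon3,\qquad G\ge f_{\rm out}-\frac\epsilon3\ \text{ whenever } r\notin\operatorname{int}I.\tag{4.9}
$$

#### 4.3.2. Groups of size one

Use coordinates $\xi=(d,b,r)$ given by

$$
\beta_0=-Sd/2,\qquad\beta_1=1+bS^{-1/2},\qquad s=rS.
$$

The true parameter is $\xi=(0,0,1)$. For a covariate value $x$, let $Y$ have its true conditional law, with entropy $H_x$. Put $a=\beta_0+\beta_1x$ and $K_x=E\psi(Y,a,s)$. Since $\psi$ is at least minus the log-likelihood,

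$$
K_x-H_x\ge\mathrm{KL}(P\,\|\,P_{a,s})\ge0,\tag{4.10}
$$

where $P$ and $P_{a,s}$ are the true and fitted laws of $Y$.

Let $N=\lceil S^{1/4}\rceil$, $c_l=l/N$ for $1\le l\le N$, and $\alpha=\exp(-2RS+S/2)$. The design has support points $-Sc_l/2$, $-2RS$, $S$ and $S^2$. Their normalized contributions are

$$
T_0=\frac1N\sum_{l=1}^N\{L+\omega(c_l)\}K_{-Sc_l/2},\qquad T_1=\frac2S\Big(\frac{K_{-2RS}}\alpha+\log\alpha\Big),
$$

$$
T_2=\frac8S(K_S-H_S),\qquad T_3=\frac2{S^2}(K_{S^2}-H_{S^2}).
$$

Define

$$
G_S=T_0+Lq_1(T_1-1)+Lq_2T_2+T_3.\tag{4.11}
$$

Every $K_x$ has a positive coefficient in (4.11). Let $X'$ have probabilities proportional to these coefficients, and let $K'$ be its criterion for $n=1$. Then $G_S$ is a positive multiple of $K'$ plus a constant.

**Lemma 5.** *As $S\to\infty$:* (i) *$G_S\to G$ in $C^2$ on compact subsets of $\Omega$;* (ii) *if $G_S(\xi_S)$ is bounded above along a sequence, then $\xi_S$ is bounded, and $\xi_S\to\xi$ implies $\liminf G_S(\xi_S)\ge G(\xi)$.*

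**Proof of (i).** It suffices to prove convergence of values and derivatives along sequences $\xi_S\to\xi\in\Omega$. Call a quantity *negligible* if it is $O(S^{-i})$ for every $i$.

For $|x|\le S^2$ we have $E\ell(Y)^4=O(S^8)$. This follows from Jensen's inequality, applied conditionally on $U$ to the concave function $\log^4(e^3+y)$. By Lemma 2(i) and the Cauchy–Schwarz inequality, an event of negligible probability contributes negligibly to $K_x$ and to its first two derivatives in $\xi$.

*The term $T_0$.* At $x=-Sc_l/2$,

$$
P(Y>0)\le P(U>Sc_l/4)+e^{-Sc_l/4}\le e^{-Sc_l^2/32}+e^{-Sc_l/4}.
$$

This is negligible uniformly in $l$, since $c_l\ge1/N$. So $K_x$ may be replaced by $\psi(0,a,s)$. Here

$$
-2a/s=\{c_l(1+bS^{-1/2})+d\}/r
$$

stays in a compact subset of $(0,\infty)$. Regard the sum as an integral over $c\in(0,1]$, with $l=\lceil cN\rceil$. By Lemma 2(iv), $\psi(0,a,s)$ and its first two derivatives in $\xi$ are uniformly bounded. For $c\ne r-d$ they converge to those of $\gamma\{(c+d)/r\}$.

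The integral in (4.8) may be differentiated twice under the integral sign, because $\gamma'$ is locally Lipschitz on $(0,\infty)$. Dominated convergence shows that $T_0$ converges to that integral in $C^2$.

*The term $T_1$.* At $x=-2RS$ we have $EY=\alpha$ and $E\{Y(Y-1)\}=\alpha^2e^S\le\alpha e^{-S/2}$. Therefore

$$
\alpha(1-e^{-S/2})\le P(Y=1)\le\alpha.\tag{4.12}
$$

By Lemma 2(i) and the same moment bound, counts $Y\ge2$ contribute negligibly to $K_x/\alpha$ and its derivatives. Put

$$
\delta=a+s/2-\log\alpha=\tfrac12S(r-1-d)-2RbS^{1/2}.
$$

Since $r<1+d$, the quantity $e^\delta$ is negligible. By Lemma 2(iii), so is the contribution of $Y=0$. Eventually $a\le-2s$, so the same lemma shows that $Y=1$ contributes $-a-s/2$, up to a negligible error. Thus $T_1=-2\delta/S+o(1)\to1+d-r$ in $C^2$.

*The terms $T_2$ and $T_3$.* Here we allow any compact set of $\xi$ with $r>0$. For $x=S$ or $S^2$, let $\mathcal E=\{|\log Y-x|\le S^{2/3}\}$. Its complement has negligible probability, by a normal tail bound for $U$ and Chebyshev's inequality given $U$. On $\mathcal E$, Lemma 2(ii) lets us replace the derivatives of $\psi$ by those of

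$$
\varphi(\log Y,a,s)=\tfrac12\log(rS)+\frac{(\log Y-x+Sd/2-bS^{-1/2}x)^2}{2rS}.
$$

The first two derivatives of $T_2$ and $T_3$ therefore converge to those of $d^2/r$ and $b^2/r$, respectively.

It remains to check the values at one point. For $y\ge1$ and $S\geq1$,

$$
P(Y=y)\le\frac{(2\pi S)^{-1/2}}{y!}\int e^{yz-e^z}\,dz\le\frac1y,
$$

so $H_x\ge E\ell(Y)$. At the true parameter, Lemma 2(i) now gives $0\le K_x-H_x=O(S^{1/3})$. Hence $T_2$ and $T_3$ tend to zero there, which completes the proof of (i).

**Proof of (ii).** The terms $T_0$, $T_2$ and $T_3$ are non-negative. At $x=-2RS$ we have $K_x\ge H_x\ge P(Y=1)\log(1/\alpha)$. By (4.12), $T_1\ge-o(1)$ uniformly in $\xi$. So all four terms are bounded along the sequence.

Let $x=S$ or $S^2$. If a Poisson variable has log-mean further than $2S^{2/3}$ from $x$, Chernoff's bounds give $\mathcal E$ probability at most $\exp(-e^{S/2})$ for large $S$. Hence, for every $(a,s)$,

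$$
P_{a,s}(\mathcal E)\le\exp\{-(|a-x|-2S^{2/3})_+^2/(2s)\}+\exp(-e^{S/2}).
$$

Coarsening to the partition $\{\mathcal E,\mathcal E^c\}$ gives $\mathrm{KL}(P\|P_{a,s})\ge-P(\mathcal E)\log P_{a,s}(\mathcal E)-\log2$. By (4.10), for large $S$,

$$
\begin{aligned}
T_2&\ge\{1-o(1)\}\min\big\{S,\ (|d-2bS^{-1/2}|-o(1))_+^2/r\big\}-o(1),\\
T_3&\ge\{1-o(1)\}\min\big\{S,\ (|b-\tfrac12dS^{-1/2}|-o(1))_+^2/r\big\}-o(1),
\end{aligned}\tag{4.13}
$$

where the $o(1)$ terms do not depend on $\xi$. It follows that $|d|+|b|\le Cr^{1/2}+o(1)$ along the sequence.

If $r\to\infty$ on a subsequence, then $-2a/s\to0$ at $x=-2RS$. Lemma 2(iv) would give $\psi(0,a,s)\to\infty$, and so $T_1\to\infty$. Hence $\xi_S$ is bounded.

Now let $\xi_S\to\xi=(d,b,r)$. Letting $w\downarrow0$ in (4.2) gives $\psi(1,a,s)\ge-a-s/2$. With (4.12), this yields $\liminf T_1\ge1+d-r$. If $r=0$, then $d=b=0$ and $\liminf G_S\ge0=G(\xi)$.

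Suppose $r>0$. At $x=-2RS$, take $w=S\alpha$ in (4.2) and use $\log(1+t)\ge t-t^2/2$. For large $S$ we obtain

$$
\psi(0,a,s)\ge S\alpha(\delta-\log S).
$$

If $r>1+d$, this forces $T_1\to\infty$. So $r\le1+d$.

By Lemma 2(iv) and Fatou's lemma, $\liminf T_0$ is at least the integral in (4.8). That integral is infinite if $d<0$, so $\xi\in\mathcal D$. Finally, (4.13) gives $\liminf T_2\ge d^2/r$ and $\liminf T_3\ge b^2/r$. Adding the four bounds proves (ii). ∎

Combine Lemmas 4 and 5 with (4.9). There is $S_0$ such that, for all $S\ge S_0$ and $f\in\mathcal F$, the profile of $G_S$ satisfies (a) and (b) with $2\epsilon/3$ in place of $\epsilon$. For $r\in I$ the minimizing $(d,b)$ are bounded, so we may also assume that $\beta_1\ge1/2$ at these minimizers. Fix such an $S$.

#### 4.3.3. Groups of arbitrary size

For small $p>0$, let $X$ be a draw from $X'$ with probability $p$, and equal to $-1/p$ otherwise. Call observations of the first kind *active*. Let $K^{(j)}$ be the expected loss given that exactly $j$ observations in the group are active. Then

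$$
K=\sum_{j=0}^n\binom njp^j(1-p)^{n-j}K^{(j)}.
$$

Dropping the non-negative terms of the inactive observations in (2.1) gives $K^{(1)}\ge K'$. With $\kappa_p=np(1-p)^{n-1}$, we obtain

$$
K/\kappa_p\ge K'\quad\text{on }\mathbb R^2\times(0,\infty).\tag{4.14}
$$

Now let $p\to0$, with $\theta$ in a compact set on which $\beta_1>0$. The probability that some inactive count is non-zero is $O(e^{-1/p})$. By (4.5) and the Cauchy–Schwarz inequality, that event contributes $O(e^{-c_0/p})$ to the $C^2$ norm of each $K^{(j)}$.

Suppose all inactive counts are zero. If $j=0$, the loss is $O(e^{-c_0/p})$ in $C^2$, by Lemma 2(iii). If $j\ge1$, the inactive observations enter (4.1) only through $a$, which they change by $O(e^{-c_0/p})$ in $C^2$. By Lemma 2(i) and dominated convergence, $K^{(j)}$ then tends in $C^2$ to the criterion for groups of size $j$ with design $X'$.

The terms with $j\ge2$ have weight $O(p^2)$. Hence $K/\kappa_p\to K'$ in $C^2$ on the compact set.

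Choose $A_f$ and $B_f$ so that $A_f\kappa_pK'+B_f=G_S$. For $p$ small enough, uniformly in $f$, Lemma 4 gives (a), and (4.14) gives (b). By the same lemma we may take the minimizing $\beta$ within distance one of those for $K'$, which gives (d).

With $L$, $S$ and $p$ fixed, the support of $X$ does not depend on $f$. Its probabilities, and the constants $A_f$ and $B_f$, are continuous in $f$. So $A_fK+B_f$ is continuous in $f$, in $C^2$ on compact sets, and Lemma 4 gives (c). This proves Proposition 1. ∎

### 4.4. Proofs of Theorems 2 and 3

For Theorem 2, choose $R>1$ with $I\subset(0,R)$. Approximate $f$ in $C^2(I)$ by a polynomial, absorb its constant term into $B$, and apply Proposition 1. ∎

For Theorem 3, choose $R>\max(1,r_J)$ and a compact interval $I\subset(0,R)$ containing all the $r_j$ in its interior. Put

$$
f_*=-\prod_jr_j^2,\qquad f(r)=f_*+\prod_j(r-r_j)^2.
$$

Then $f(0)=0$. There are $\epsilon_0>0$ and disjoint open intervals $I_j\subset I$, with $r_j\in I_j$, such that

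$$
f''\ge3\epsilon_0\ \text{ on each }I_j,\qquad f\ge f_*+3\epsilon_0\ \text{ on }[0,R]\setminus\textstyle\bigcup_jI_j.
$$

By Hermite interpolation, there are polynomials $h_t$, linear in $t\in\mathbb R^{2J}$, with $h_t(0)=0$ and $(h_t(r_j),h_t'(r_j))_{j\le J}=t$. Choose $\epsilon\in(0,\epsilon_0]$ so that $\|h_t\|_{C^2[0,R]}\le\epsilon_0$ on the cube $\mathcal T=[-\epsilon,\epsilon]^{2J}$.

Apply Proposition 1 to $\mathcal F=\{f+h_t:t\in\mathcal T\}$, and write $\Pi_t$ for $\Pi_{f+h_t}$. By (a) and (c),

$$
\big(\Pi_t(r_j)-f_*,\ \Pi_t'(r_j)\big)_{j\le J}=t+e(t),
$$

where $e$ maps $\mathcal T$ continuously into itself. Brouwer's fixed point theorem gives $t$ with $t=-e(t)$. For this $t$, we have $\Pi_t(r_j)=f_*$ and $\Pi_t'(r_j)=0$ for every $j$.

By (a), $\Pi_t''\ge\epsilon_0$ on each $I_j$. By (a) and (b), $\Pi_t\ge f_*+\epsilon_0$ on the rest of $(0,\infty)$. So the global minimizers of $\Pi$ are exactly $r_1,\dots,r_J$.

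By Lemma 3, each $r_j$ has a unique minimizing $\beta$, and the $\beta$ block of the Hessian of $K$ is positive definite. Its Schur complement is $\Pi''(r_j)/S^2>0$. This proves (i).

By (d), there is $C_0$, not depending on $n$, such that $\theta^0$ and these $J$ minimizers are interior to $\Theta$ whenever $C_1\ge C_0$. Part (ii) now follows from Theorem 1. The Corollary follows from Theorems 1 and 3. ∎

### 4.5. Proof of Theorem 4

By (4.1), $K$ equals $E\psi(Y_\bullet,a,s)+M_n(\beta_1)$ plus a constant, where $M_n=E\sum_jY_j(a-\eta_j)$. Given the covariates, $E(Y_j)$ is proportional to $e^{\beta_1^0X_j}$, so $M_n'(\beta_1^0)=0$. Also, $\partial^2a/\partial\beta_1^2$ is a weighted variance of $X_1,\dots,X_n$, with weights comparable to $1/n$. Hence $M_n''\ge c_0(n-1)$ on $[-C_1,C_1]$.

Let $n\to\infty$, and let $W=E(Y_\bullet\mid X_1,\dots,X_n,U)$, which is comparable to $ne^U$. Splitting on whether $U\ge-\frac14\log n$ and using Chebyshev's inequality gives $P(Y_\bullet<n^{1/2})=O(n^{-3/4})$. By Lemma 2(i), this event contributes $o(1)$ in $C^2(\Theta)$.

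On the complementary event, Lemma 2(ii) lets us replace the derivatives of $\psi$ by those of $\varphi\{\log(Y_\bullet/n),a-\log n,s\}$. By the law of large numbers,

$$
a-\log n\to\beta_0+\log\phi(\beta_1),\qquad \log(Y_\bullet/n)\to U+\beta_0^0+\log\phi(\beta_1^0).
$$

The first convergence holds boundedly in $C^2(\Theta)$.

On the same event, $\log(Y_\bullet/n)$ has a bounded fourth moment. To see this, note that $|\log(W/n)|\le C+|U|$ and $E(Y_\bullet/W)=1$. Moreover, on $\{1\le Y_\bullet<W/2\}$ we have $|\log(Y_\bullet/W)|\le\log W$, and this event has conditional probability at most $4/W$.

It follows that, up to an additive constant depending on $n$, $E\psi(Y_\bullet,a,s)$ converges in $C^2(\Theta)$ to

$$
\bar K=\tfrac12\log s+\frac{S+\Delta^2}{2s},\qquad\Delta=\beta_0-\beta_0^0+\log\frac{\phi(\beta_1)}{\phi(\beta_1^0)}.
$$

For points of $\Theta^*$, comparison with $\theta^0$ gives $\beta_1\to\beta_1^0$, and then $\Delta\to0$ and $s\to S$. Thus $\Theta^*$ shrinks to $\theta^0$.

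On a small fixed ball about $\theta^0$, the $(\beta_0,s)$ block of the Hessian of $K$ is uniformly positive definite for large $n$. The $(\beta_1,\beta_1)$ entry tends to infinity, and the other entries stay bounded. So $K$ is eventually strictly convex on that ball, and $\Theta^*$ is a single point. ∎

## 5. Discussion

For finite designs and fixed $n$, finiteness is the only general restriction on the limit set of $\widehat\sigma^2/S$. Under the conditions of HOW alone, the fixed-$n$ theory cannot be extended to give convergence, a direction for the bias, or a universal bound on the relative error. Inference built around a single variational limit needs uniqueness of that limit as a separate condition, even in this model.

The examples are extreme. The true variance is large, most counts are zero and a few are enormous. We have not computed $S_0$, and we make no claim about how often multiple maxima arise in applications. Exact ties require tuned design probabilities. The maxima in Theorem 3 are non-degenerate, however, so all $J$ survive as local maxima of the limiting variational likelihood under small changes to those probabilities.

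Two questions remain open. One is whether there is a positive variance below which the limit is unique for every design and every $n$. The other is whether designs with infinite support can produce an infinite limit set.
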